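# One Short Trajectory Determines Almost Every Gaussian-Kernel Hamiltonian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kernel methods often learn a Hamiltonian from a single trajectory, although a trajectory is only a curve in one energy level. In this work, we show that such data typically determine the Hamiltonian on all of phase space. Let $H$ be a Gaussian process with Gaussian kernel whose mean is, for instance, a polynomial or a trigonometric polynomial. For any number of degrees of freedom, almost every $H$ and almost every initial condition, an arbitrarily short arc of the trajectory determines $H$ up to a constant among entire functions whose growth exponent is less than twice that of $H$. The threshold two is sharp, and no chaos or phase-space coverage is required. As consequences, the Gaussian process posterior is consistent for almost every system from noisy observations of one arc, and global minimizers of the 1-step method with exact data, a Sobolev time kernel and a suitably weighted Gaussian kernel recover $\nabla H$ on every compact set. The results are qualitative: we give no convergence rate.

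## 1. Introduction

Data-driven modeling of a dynamical system has two goals: identifying the governing equations and forecasting with them. Often only one trajectory is available. One must then ask whether that trajectory says anything about states it never visited.

### 1.1. Kernel and Gaussian process methods for Hamiltonian systems

Kernel and Gaussian process methods preserve Hamiltonian structure by learning a scalar function and differentiating it [2, 3, 4]. Building on kernel equation learning [5], Jalalian, Samir, Hamzi, Tavallali and Owhadi [1] proposed a *1-step method* that reconstructs the trajectory and the Hamiltonian jointly from samples of one solution.

Their Theorem 3.1 bounds the error in $\nabla H$ on a region $B$ through the fill distance of the observed states in $B$. For one trajectory on a fixed time window, this distance stays bounded away from zero whenever $B$ has interior. Accordingly, their Remark 2.1 explains that, away from the data, the learned Hamiltonian should in general be read as an extension chosen by the norm. Nonparametric guarantees for general vector fields rely on similar coverage assumptions [6].

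### 1.2. Identifiability from a single trajectory

Identifiability amounts to the trajectory being a set of uniqueness for the hypothesis class [7]. For finite dictionaries, Boullé, Halikias, Otto and Townsend [8] prove a zero-one law. Among all analytic vector fields, Shumaylov et al. [9] show that sufficiently large chaotic attractors give uniqueness and that a first integral rules it out. Hamiltonian structure does not remove this obstruction, since $H$ and $H+(H-E)^2$ have the same trajectories of energy $E$.

The closest positive result we know is due to Rudnev and Ten [10]. It recovers an analytic potential on a topologically nontrivial compact surface from almost every trajectory of sufficiently high energy, when the kinetic energy is known.

### 1.3. Invariant varieties and Gaussian entire functions

An arc is a set of uniqueness when its continuation to complex time lies in no small invariant variety. For generic polynomial vector fields, invariant *algebraic* varieties are excluded by theorems of Jouanolou [11] and, for homogeneous Hamiltonians, of Bernstein and Lunts [12]. Loray and Rebelo [13] construct polynomial foliations with robustly dense leaves by means of holonomy. The Gaussian kernel requires us to exclude *transcendental* varieties, for a random field that preserves volume.

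Our proof borrows the localization of Gaussian entire functions from [14], Lipschitz percolation from [15], and the idea of local modification from percolation theory. Its last step is related to the theorem of Lyons and Zhai [16] that zeros of Gaussian analytic functions form sets of uniqueness.

### 1.4. Summary of contributions and paper outline

We work with Hamiltonians drawn from the Gaussian-kernel prior of Assumption 2.1. For almost every Hamiltonian and initial condition, we prove the following.

- Any arc of the trajectory is a set of uniqueness for entire functions on the whole complex energy surface.
- The arc determines $\nabla H$ everywhere within the growth classes $\mathcal E_c$ of Section 2.2 when $1<c<2$, and fails to do so when $c>2$.
- The two estimators of Section 2.3 converge on all of phase space, with $1<c<2$ in the case of the 1-step method.

The proof builds a local configuration, a *trap*, in which all but countably many complex trajectories are sets of uniqueness. It then shows that the complex trajectory of a random Hamiltonian enters a trap almost surely.

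Section 2 sets up the problem, and Section 3 states the theorems and reduces them to two propositions. Section 4 constructs traps, Section 5 shows that one is reached, and Section 6 passes from one energy surface to phase space. Section 7 concludes. Standard results, cited as (A1)–(A5), are collected in Appendix A.

## 2. Problem Statement & Methodology

### 2.1. Problem statement

Let $m\ge1$ and $n=2m$. We observe one solution $y=(q,p):[0,t_f]\to\mathbb R^n$ of
$$\dot y=J\nabla H(y),\qquad y(0)=x,\qquad J=\begin{pmatrix}0&I\\-I&0\end{pmatrix},$$
where $t_f>0$ is arbitrary. Our goal is to recover $\nabla H$.

For $z,w\in\mathbb C^n$ we write $z\cdot w=\sum z_jw_j$ and $\langle z\rangle=1+|z|$. Entire functions carry the topology of locally uniform convergence. We put $F^*(z)=\overline{F(\bar z)}$ and call $F$ *real* if $F=F^*$.

**Assumption 2.1 (Assumptions on $H$).** We have $H=H_0+\sigma\xi$ with $\sigma>0$, where:

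1. $\xi$ is the centered Gaussian process on $\mathbb R^n$ with covariance $e^{-|x-x'|^2/2}$;
2. $H_0$ is a deterministic real entire function with $|H_0(z)|\le C\langle z\rangle^Ce^{C|\operatorname{Im}z|}$ for some $C$.

Other length scales reduce to this one by a dilation. All four benchmark Hamiltonians of [1] are admissible choices of $H_0$, and $\sigma$ may be arbitrarily small. The samples of $\xi$ extend to entire functions. "Almost every $(H,x)$" refers to the product of the law of $H$ and Lebesgue measure.

### 2.2. Hypothesis classes

For $c\ge1$, let $\mathcal E_c$ be the space of real entire functions $F$ such that
$$\sup_{z\in\mathbb C^n}\big|e^{z\cdot z/2}F(z)\big|\,e^{-c|z|^2/2}<\infty .$$
We call $c$ the growth exponent. These spaces contain the constants. By (5.3) below, almost surely $H\in\mathcal E_c$ for every $c>1$.

The corresponding kernels are
$$\Psi_c(x,x')=e^{(c-1)(|x|^2+|x'|^2)/2}\,e^{-c|x-x'|^2/2}.$$
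Thus $\Psi_1$ is the Gaussian kernel of [1], and $\Psi_c$ is a weighted Gaussian kernel. Its reproducing kernel Hilbert space (RKHS) $\mathcal H_{\Psi_c}$ is a weighted Fock space: it consists of the real entire $F$ with
$$\|F\|_{\Psi_c}^2=(c/\pi)^n\int_{\mathbb C^n}|e^{z\cdot z/2}F(z)|^2e^{-c|z|^2}\,dz<\infty,$$
and $|e^{z\cdot z/2}F(z)|\le\|F\|_{\Psi_c}e^{c|z|^2/2}$. Hence $\mathcal E_{c'}\subset\mathcal H_{\Psi_c}\subset\mathcal E_c$ for $c'<c$.

### 2.3. The two estimators

**The 1-step method.** Given finite sets $S_N,T_N\subset[0,t_f]$ of observation and collocation times, the method of [1] computes
$$
(y_N^\star,H_N^\star)\in\operatorname*{arg\,min}_{\hat y=(\hat q,\hat p),\,\hat H}\ \|\hat H\|_{\Psi_c}^2+\tfrac1{\lambda_1}\|\hat q\|_\Gamma^2+\tfrac1{\lambda_2}\|\hat p\|_\Gamma^2
\quad\text{subject to}\quad
\begin{cases}\hat y=y&\text{on }S_N,\\ \dot{\hat y}=J\nabla\hat H(\hat y)&\text{on }T_N.\end{cases}
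\tag{2.1}
$$

**Assumption 2.2 (Assumptions on the discretization).** The RKHS of the time kernel $\Gamma$ is the Sobolev space $H^\gamma([0,t_f];\mathbb R^m)$, with an equivalent norm and $\gamma>3/2$. The weights $\lambda_1,\lambda_2>0$ are fixed. The sets $S_N$ increase and have infinite union. The fill distance of $T_N$ in $[0,t_f]$ tends to zero.

**The Gaussian process posterior.** The prior draws $H$ from Assumption 2.1 and, independently, $x$ from a probability density. It is conditioned on the event that $y$ exists on $[0,t_f]$. The data are $(s_j,\,y(s_j)+\epsilon_j)$ for $j\le N$. The times $s_j$ are i.i.d. uniform on $[0,t_f]$, the errors $\epsilon_j$ are i.i.d., integrable and centered, and both sequences are independent of each other and of $(H,x)$.

## 3. Theoretical Analysis

**Theorem 3.1 (Identification from one arc).** *Let Assumption 2.1 hold. For almost every $(H,x)$ the following is true. Let $[0,t_f]$ be any interval on which $y$ exists, let $S$ be any infinite subset of it, and put $E=H(x)$.*

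*(a) The set $\Sigma_E=\{z\in\mathbb C^n:H(z)=E\}$ is a connected smooth hypersurface. Every entire function that vanishes on $y(S)$ vanishes on $\Sigma_E$.*

*(b) If a real entire $\hat H$ has a trajectory on $[0,t_f]$ that agrees with $y$ on $S$, then $\nabla\hat H=\nabla H$ on $\Sigma_E$.*

*(c) If in addition $\hat H\in\mathcal E_c$ with $c<2$, then $\hat H-H$ is constant. For every $c>2$, some $\hat H\in\mathcal E_c$ has the trajectory $y$ although $\hat H-H$ is not constant.*

**Theorem 3.2 (Global consistency).** *Let Assumption 2.1 hold.*

*(a) Let Assumption 2.2 hold and let $c>1$. For almost every $(H,x)$ whose trajectory exists on $[0,t_f]$, problem (2.1) has global minimizers. Any sequence of them satisfies $y_N^\star\to y$ in $C^1$, and $\nabla H_N^\star\to\nabla H$ uniformly on compact subsets of $\Sigma_E$. If $c<2$, then $\nabla H_N^\star\to\nabla H$ uniformly on compact subsets of $\mathbb C^n$. In that case, forecasts from every initial condition converge on every compact time interval on which the true solution exists.*

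*(b) For prior-almost every $(H,x)$ and almost every data sequence, the posterior law of $\nabla H$ converges weakly to the point mass at the true gradient. The topology is that of locally uniform convergence.*

**Remark 3.3.** The exceptional set cannot be removed: a polynomial $H$ shares its trajectories of energy $E$ with $H+(H-E)^2\in\mathcal E_{3/2}$. On the other hand, chaos plays no role. The prior charges every open set of real entire functions, so by the KAM theorem the pairs $(H,x)$ with periodic or quasi-periodic motion have positive measure. We take $c>1$ in (2.1) so that the hypothesis space contains $H$. Part (b) of Theorem 3.2 uses the Gaussian kernel itself.

We now introduce the objects used in the proofs. For entire $F$, put $X_F=J\nabla F$. The *leaf* $L(F,z)$ is the set of points reached from $z$ by finitely many segments of complex-time trajectories of $X_F$. If $\nabla F(z)\ne0$, it is an immersed Riemann surface in the complex manifold
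$$\Sigma(F,z)=\{F=F(z),\ \nabla F\neq0\}.$$

**Definition 3.4.** Such a leaf is *thick* if every entire function that vanishes on it vanishes on the component of $\Sigma(F,z)$ containing it. The point $z$ is *$F$-good* if $\nabla F(z)\neq0$ and some neighborhood of $z$ in $\Sigma(F,z)$ meets at most countably many leaves that are not thick.

Goodness is constant along leaves, because local flows preserve each leaf. It is preserved by translations, by linear symplectic changes of variables, and by adding a constant to $F$. If $F(z)=0$, multiplying $F$ by a zero-free entire function $U$ changes neither the leaf nor goodness, since $X_{UF}=UX_F$ on $\{F=0\}$. If $m=1$, all leaves through regular points are thick.

Let $\mathcal G$ be the interior, in the space of real entire functions, of the set of $F$ for which $0$ is $F$-good.

**Proposition 3.5.** *Under Assumption 2.1, $H\in\mathcal G$ almost surely.*

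**Proposition 3.6.** *Under Assumption 2.1, almost surely the following holds for Lebesgue-almost every $E\in\mathbb R$. The gradient of $H$ does not vanish on $\Sigma_E$, and $\Sigma_E$ is connected. If $g\in\mathcal E_c$ with $c<2$ and both $g$ and $\nabla g$ vanish on $\Sigma_E$, then $g=0$.*

*Proof of Theorem 3.1.* **Almost every leaf is thick.** Each translate $H(x+\cdot)$ satisfies Assumption 2.1. By Proposition 3.5 and Fubini's theorem, $x$ is $H$-good for almost every $(H,x)$.

Consider the pairs $(H,x)$ with $\nabla H(x)\ne0$ whose leaf is not thick. They form the projection of a Borel set, namely the set of $(H,x,g)$ such that $X_H^kg(x)=0$ for all $k\ge0$ and $g$ is not identically zero near $x$ on $\Sigma(H,x)$. So they form a measurable set by (A5).

By second countability, the good points of a fixed energy lie on at most countably many leaves that are not thick. For $m\ge2$, these leaves have real dimension $2<n-1$, so they are null in the real energy surface. By the coarea formula, $L(H,x)$ is thick for almost every $(H,x)$. Since $\nabla H\ne0$ almost everywhere, we may also assume that $E=H(x)$ satisfies Proposition 3.6.

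**Proof of (a) and (b).** If an entire $g$ vanishes on $y(S)$, then the analytic function $g\circ y$ is zero. Hence $g$ vanishes on the leaf, and so on the connected manifold $\Sigma_E$. In (b), the two trajectories are analytic and therefore equal. Thus $\nabla(\hat H-H)$ vanishes along $y$, and (a) applies to its components.

**Proof of (c).** By (b), $\hat H-H$ equals a real constant on $\Sigma_E$. Subtract this constant and apply Proposition 3.6 with an exponent in $(\max(c,1),2)$. For $c>2$, take
$$\hat H=H+e^{z\cdot z/2}(H-E)^2,$$
which lies in $\mathcal E_c$ by (5.3). ∎

*Proof of Theorem 3.2.* (a) The pair $(y,H)$ is feasible for every $N$ and has finite cost. A sequence of bounded cost has a weakly convergent subsequence. Along it, the curves converge in $C^1$ by Sobolev embedding, and the Hamiltonians converge locally uniformly on $\mathbb C^n$ by Montel's theorem. The constraints pass to the limit, so minimizers exist.

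The minimizers have cost bounded uniformly in $N$. Any limit point $(\hat y,\hat H)$ satisfies $\hat H\in\mathcal E_c$ and $\hat y=y$ on $\bigcup S_N$. It also satisfies $\dot{\hat y}=J\nabla\hat H(\hat y)$ on $[0,t_f]$, because the collocation times become dense. Hence $\hat y=y$, and Theorem 3.1 identifies $\nabla\hat H$ on $\Sigma_E$, and everywhere if $c<2$. Convergence of forecasts follows from Gronwall's inequality.

(b) By the law of large numbers, the infinite data sequence determines $\int_0^ty$ for all rational $t\in[0,t_f]$, and hence determines $y$. By Theorem 3.1(c) with $c=3/2$, the Borel map $(\nabla H,x)\mapsto y$ is injective on a Borel set of full measure. By (A5), $\nabla H$ is almost surely a Borel function of the data.

We conclude by Doob's argument [17]. By (A1), the posterior probability of each set $U$ in a countable base of the topology converges to $\mathbf 1_U(\nabla H)$. ∎

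## 4. Traps

This section is deterministic. We write $u=(q_1,p_1,w)$ with $u_1=q_1$ and $w\in\mathbb C^d$, where $d=n-2$. We call $\operatorname{Im}u_1$ the *height* of $u$. Let $\|w\|$ be the maximum of the absolute values of the $2d$ real coordinates of $w$, and let $Q=\{\|w\|<1\}$.

**Lemma 4.1 (Expanding maps).** *Let $m\geq2$. There exist $\varepsilon_0>0$, finitely many affine symplectic maps $g_\iota^0$ of $\mathbb C^d$, and sets $Q_\iota\subset Q$ with the following property. Suppose that $g_\iota:2Q\to\mathbb C^d$ are holomorphic and $|g_\iota-g_\iota^0|<\varepsilon_0$. Then $g_\iota(Q_\iota)\subset Q$. Moreover, there is a countable set $\mathcal C\subset Q$ such that every analytic subset $Z$ of $2Q$ with $g_\iota(Z\cap Q_\iota)\subset Z$ for all $\iota$ satisfies $Z=2Q$ or $Z\cap Q\subset\mathcal C$.*

*Proof.* **Choosing the maps.** Let $\omega$ be the complex symplectic form. Choose integer vectors $v_1,\dots,v_{2d-1}$, any $d$ of which are independent. For an integer $s$, put
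$$A_jw=w+s\,\omega(v_j,w)v_j .$$

Let $V$ be a complex subspace of dimension $0<k<d$, with unit volume element $e_V$. Each of $V$ and its symplectic complement contains at most $d-1$ of the $v_j$, so some $v_j$ lies in neither. For this $j$, the vector $(\wedge^kA_j)e_V$ is a nonconstant affine function of $s$. By compactness of the Grassmannians, we can fix $s$ so large that on every such $V$ some $A_j$ multiplies $2k$-dimensional volume by more than $2d\,3^{2d}+1$.

Add the matrix $A_0=\begin{pmatrix}2I&I\\I&I\end{pmatrix}$. This gives a set $\mathcal A$ of $2d$ integer symplectic matrices. For $\iota=(A,b)\in\mathcal A\times\mathbb Z[i]^d$, put
$$g_\iota^0(w)=Aw+b,\qquad Q_\iota=\{w\in Q:\|Aw+b\|\le\tfrac12\},$$
and keep the finitely many $\iota$ with $Q_\iota\neq\emptyset$. For each $A$, these sets cover $Q$.

For small $\varepsilon_0$, Cauchy's estimates make $Dg_\iota$ close to $A$ on $Q$. So $g_\iota$ is injective on $Q$ and maps $Q_\iota$ into $Q$. If $v\in g_{A,b}(Q_{A,b})$, then the lattice point $A^{-1}b$ satisfies $\|A^{-1}b-A^{-1}v\|<3/2$. Hence each point lies in at most $2d\,3^{2d}$ of the sets $g_\iota(Q_\iota)$.

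**Positive dimension.** Let $k=\dim(Z\cap Q)$. If $k=d$, then $Z=2Q$. If $0<k<d$, then the $2k$-dimensional volume $\mu$ of $Z\cap Q$ is positive and finite by (A2). Consider $\sum_\iota\operatorname{vol}g_\iota(Z\cap Q_\iota)$. The overlap bound shows that it is at most $2d\,3^{2d}\mu$. The area formula and the expansion property show that it is larger. So this case cannot occur.

**Dimension zero.** For each $w\in Q$, choose $b(w)$ with $w\in Q_{A_0,b(w)}$, and put $\Phi(w)=g_{A_0,b(w)}(w)$. If $k=0$, then $Z\cap Q$ is finite and is mapped into itself by $\Phi$. It therefore lies in the set $\mathcal C$ of eventually periodic points of $\Phi$.

If two periodic orbits use the same sequence of vectors $b$, their differences $\delta_l$ satisfy $|\delta_{l+1}-A_0\delta_l|\le\frac14|\delta_l|$ for small $\varepsilon_0$. The symmetric matrix $A_0$ has eigenvalues $(3\pm\sqrt5)/2$. Projecting on its two eigenspaces gives $\sup|\delta_l|\le\frac34\sup|\delta_l|$, so the orbits coincide. Thus there are countably many periodic points. Since $\Phi$ is finite-to-one, $\mathcal C$ is countable. ∎

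**Lemma 4.2 (A stable trap).** *There is a polynomial $P$ with $P(0)=0$ and $\partial_{p_1}P(0)=1$ that has the following property. Let $0<s\le1/4$, and let entire functions $F_k$ converge to $P$ locally uniformly on $\{\operatorname{Im}u_1>0\}$. If $F_k(v_k)=0$, $|v_k|\le1/4$ and $v_k$ has first coordinate $is$, then $v_k$ is $F_k$-good for all large $k$.*

*Proof.* For $m=1$, take $P=p_1$. Let $m\ge2$.

**The model.** For each $\iota$, choose a piecewise smooth simple loop $\gamma_\iota$ based at $i$ in $\{\operatorname{Im}q_1\ge1\}$, so that the loops meet only at $i$. Let $\Xi$ be their union with the segment $[0,i]$.

The complex affine symplectic group is connected. Its Lie algebra consists of the Hamiltonian fields of polynomials of degree at most two without constant term. So there is such a polynomial $K(q_1,\cdot)$, depending continuously on $q_1\in\Xi$ and vanishing for $q_1\in[0,i]$, for which transport around $\gamma_\iota$ by
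$$dw/dq_1=J\nabla_wK(q_1,w)\tag{4.1}$$
equals $g_\iota^0$.

By (A3), we may replace $K$ by a close approximation $K=K_1(q_1,w)/K_0(q_1)$, where $K_0,K_1$ are polynomials, $K_1(q_1,0)=0$, $K_0(0)=1$ and $K_0\ne0$ on $\Xi$. We choose it so that transport around $\gamma_\iota$ is within $\varepsilon_0/2$ of $g_\iota^0$ on $2Q$, and transport along any segment $[is,i]$ maps $\{|w|\le1/4\}$ into $\frac12Q$. Put
$$P=K_0(q_1)p_1+K_1(q_1,w).$$
Where $K_0\ne0$, the zero set of $P$ is the graph $p_1=-K$, and its leaves solve (4.1).

**Stability.** The compact set $\Xi\setminus[0,is)$ has positive height. Over a neighborhood of it, and for $w$ in a large ball, Rouché's theorem shows that the nearby zeros of $F_k$ form a graph $p_1=-K^{(k)}(q_1,w)$, with $K^{(k)}\to K$ uniformly. Since $P(v_k)\to0$, the point $v_k$ lies on this graph for large $k$.

The leaves on the graph solve (4.1) with $K^{(k)}$ in place of $K$. For large $k$, the resulting transport maps $g_\iota$ satisfy Lemma 4.1, and the leaf of $v_k$ meets $\tau(Q)$, where $\tau(w)=(i,-K^{(k)}(i,w),w)$.

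Let $L$ be any leaf that meets $\tau(Q)$, and let $W$ be the common zero set of the entire functions vanishing on $L$. This family of functions is stable under $X_{F_k}$, so the analytic set $W$ is a union of leaves. Lemma 4.1 therefore applies to $Z=\tau^{-1}(W)$. If $Z=2Q$, then $W$ contains the flow-out of $\tau(2Q)$, which is open in the level set, and $L$ is thick. Otherwise $L$ meets the countable set $\tau(\mathcal C)$. So all points of $\tau(Q)$ are good, and hence so is $v_k$. ∎

The next lemma places a trap in front of a given leaf, using a perturbation that is exponentially small behind it.

**Lemma 4.3 (Insertion).** *Let $h$ be entire with $h(0)=0$, and suppose that $L(h,0)$ contains a point of height greater than $3$. Then there exist a point $u^*$ of height greater than $3$, a polynomial $\tilde P$ and $\varepsilon>0$ with the following property. Let*
$$F=\tilde h+e^{-i\lambda(u_1-u_1^*)}\tilde P(u),$$
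*where $\lambda\ge1/\varepsilon$ and $\tilde h$ is entire with $|\tilde h-h|\le\varepsilon$ on the ball $B(0,1/\varepsilon)$. Then every zero $v$ of $F$ with $|v|\le\varepsilon$ is $F$-good.*

*Proof.* Take a smooth path in the leaf from $0$ to a point of height greater than $3$. By Sard's theorem, the height along the path attains a regular value $\kappa>3$. Let $u^*=(q_1^*,p_1^*,w^*)$ be the first point at height $\kappa$. Then $u_1$ is a local coordinate on the leaf at $u^*$, so $a=\partial_{p_1}h(u^*)\neq0$. Put $\tilde P(u)=aP(u-u^*)$.

Fix a closed polydisc $U$ centered at $u^*$ on which $\partial_{p_1}h/a$ and $\partial_{p_1}\tilde P/a$ are within $1/3$ of $1$. For small $s_0>0$, the leaf has a point $u^-$ with $u_1^-=u_1^*-is_0$ and $|u^--u^*|\le Cs_0$. It is joined to $0$ by a path in the leaf of height less than $\kappa$. Here and below, $C$ does not depend on $s_0$.

If the lemma fails, there are $h_k\to h$, $\lambda_k\to\infty$ and zeros $v_k\to0$ of the corresponding functions $F_k$ that are not $F_k$-good.

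**Below height $\kappa$.** Here $F_k\to h$ locally uniformly. So $L(F_k,v_k)$ contains points $u_k^-\to u^-$ with first coordinate exactly $u_1^*-is_0$.

**Crossing height $\kappa$.** Continue the leaf from $u_k^-$ over $u_1=u_1^*+is$, for $|s|\le s_0$. On each such slice, $F_k=h_k+\mu\tilde P$ with $\mu=e^{\lambda_ks}>0$. Inside $U$ and for large $k$, it follows that
$$\operatorname{Re}(\partial_{p_1}F_k/a)\ge(1+\mu)/2,\qquad|\nabla_wF_k|\le C(1+\mu).$$
Hence $|dw/ds|\le C$. The equation $F_k=0$ and the first inequality then give
$$|p_1-p_1^*|\le C\big(|s|+|w-w^*|+|h_k(u^*)|\big).$$
If $s_0$ is small, the leaf therefore stays in $U$ for large $k$. It reaches a point $u_k^+$ with first coordinate $u_1^*+is_0$ and $|u_k^+-u^*|\le Cs_0\le1/4$.

**Above height $\kappa$.** We have $a^{-1}e^{i\lambda_ku_1}F_k(u^*+u)\to P(u)$ locally uniformly on $\{\operatorname{Im}u_1>0\}$. By Lemma 4.2, $u_k^+$ is good for large $k$. So is $v_k$, a contradiction. ∎

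## 5. Reaching a Trap

This section proves Proposition 3.5. Dividing $H$ by $\sigma$, we assume from now on that $\sigma=1$.

### 5.1. Localizing the Gaussian process

For entire $f$, define
$$[f](z)=|f(z)|e^{-|z|^2/2},\qquad T_af(u)=e^{-u\cdot\bar a-|a|^2/2}f(a+u).$$
Then $[T_af](u)=[f](a+u)$, and $T_vT_a$ equals $T_{a+v}$ times a constant of modulus one. Note also that $[e^{z\cdot z/2}]=e^{-|\operatorname{Im}z|^2}$.

Let $\mathcal W$ be complex white noise on $\mathbb C^n$ with intensity $\pi^{-n}dw$. Let $\square_b$ be the half-open unit cube centered at $b\in\mathbb L=\mathbb Z[i]^n$, and put
$$G_b(z)=2^{-1/2}\int_{\square_b}e^{z\cdot\bar w-|w|^2/2}\,\mathcal W(dw),\qquad G=\sum_b(G_b+G_b^*).$$
Then $G$ is real and $\mathbb E\,G(z)G(z')=e^{z\cdot z'}$, so we may take $\xi=e^{-z\cdot z/2}G$. For integers $t\ge0$, let $G^{>t}$ be the sum over $|\operatorname{Im}b_1|>t$. It is independent of $G^{\le t}=G-G^{>t}$.

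The variables $Y_b=\sup_ze^{|z-b|^2/4}[G_b](z)$ are i.i.d. They are finite, because
$$\mathbb E\,[G_b](z)^2\le\int_{\square_b}e^{-|z-w|^2}dw\qquad\text{and}\qquad[G_b](z)^2\le C\int_{B(z,1)}[G_b]^2 .$$
By (A1), they have all exponential moments. Put
$$M(a)=\sum_be^{-|a-b|^2/16}(Y_b+Y_{\bar b}).$$
For $|z-a|\le R$, summing the bounds on $[G_b]$ gives
$$[G](z)\le C_RM(a),\qquad[G^{>t}](z)\le C_RM(a)\,e^{-(t-|\operatorname{Im}z_1|)_+^2/8}.\tag{5.1}$$

For finite $A\subset\mathbb L$, we can write $\sum_{a\in A}M(a)=\sum_bc_bY_b$ with $0\le c_b\le C$ and $\sum c_b\le C|A|$. Independence and convexity of $c\mapsto\log\mathbb Ee^{cY_0}$ give
$$\mathbb E\exp\sum_{a\in A}M(a)\le C^{|A|}.\tag{5.2}$$
By the Borel–Cantelli lemma, almost surely $M(a)=O(\langle a\rangle)$. Hence
$$|H(z)|\le C\langle z\rangle^{C_0}e^{|\operatorname{Im}z|^2},\tag{5.3}$$
with a random $C$ and a deterministic $C_0$.

Let $j(h)=(\partial^\alpha h(0)/\sqrt{\alpha!})_{|\alpha|\le n}$ denote the $n$-jet of $h$ at the origin.

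**Lemma 5.1 (Separated jets).** *There is $R_0\ge4$ with the following property. Suppose that the points $0,z^{(1)},\overline{z^{(1)}},\dots,z^{(k)},\overline{z^{(k)}}$ have mutual distances at least $R_0-1$. Then, conditionally on $G(0)$, the jets $j(T_{z^{(l)}}G)$, $l\le k$, have a joint density bounded by $C^k$.*

*Proof.* We have $\overline{j(T_zG)}=j(T_{\bar z}G)$. Consider the Hermitian covariance matrix of $G(0)$, the jets and their conjugates. Its diagonal blocks are identities, since $\mathbb E\,T_zG(u)\overline{T_zG(v)}=e^{u\cdot\bar v}$. By Cauchy's estimates, the block belonging to two points $z\neq z'$ is $O(e^{-|z-z'|^2/4})$.

For large $R_0$, the matrix is therefore at least $I/2$. So the real covariance matrix is at least $I/4$, and this remains true after conditioning on $G(0)$. ∎

### 5.2. Degenerate cubes are rare

Put $f=e^{z\cdot z/2}(H-H(0))$, so that $L(H,0)=L(f,0)$. Explicitly,
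$$f=G-G(0)e^{z\cdot z/2}+e^{z\cdot z/2}(H_0-H_0(0)).$$
Let $\mathcal Z=\{a\in\mathbb L:\operatorname{Im}a_1\ge R_0+\log\langle a\rangle\}$. By Assumption 2.1, the last term is bounded, in the sense of $[\,\cdot\,]$, on $B(a,R)$ uniformly in $a\in\mathcal Z$. Therefore
$$\sup_{B(a,R)}[f]\le C_R\big(1+M(a)+|G(0)|\big)\qquad(a\in\mathcal Z).\tag{5.4}$$

Let $\mathcal D$ be the set of jets satisfying $h(0)=0$ and $(X_h^ku_1)(0)=0$ for $1\le k\le n$. It is a complex algebraic cone, and we claim that its codimension is at least $n+1$. The jets with $h(0)=0$ and $\nabla h(0)=0$ have codimension $n+1$. Where $v=J\nabla h(0)\ne0$, the $k$-th equation involves only derivatives of order at most $k$, and it is affine in those of order $k$. Its linear part $D^kh(0)[e_{p_1},v,\dots,v]$ is nonzero, so the $n+1$ equations are independent.

For $0<\delta<1/e$, call $a\in\mathcal Z$, or its cube, *$\delta$-bad* if
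$$M(a)>\log(1/\delta)\qquad\text{or}\qquad\operatorname{dist}(j(T_zf),\mathcal D)<\delta\ \text{ for some }z\in\square_a.$$
Points outside $\mathcal Z$ are never called bad.

**Lemma 5.2.** *There is a function $\mathsf p(\delta)$, tending to $0$ as $\delta\to0$, such that for every finite $A\subset\mathcal Z$,*
$$\mathbb P\big(|G(0)|\le\log(1/\delta)\text{ and every }a\in A\text{ is }\delta\text{-bad}\big)\le\mathsf p(\delta)^{|A|}.$$

*Proof.* Put $\beta=\log(1/\delta)$. By (5.2), the probability that $M(a)>\beta$ on at least half of $A$ is at most $2^{|A|}(C\delta)^{|A|/2}$.

Otherwise there is a subset of $k\ge c|A|$ cubes, at mutual distance at least $R_0$, that are bad and satisfy $M(a)\le\beta$. There are at most $2^{|A|}$ choices of this subset. On each of its cubes, (5.4) shows that $|j(T_zf)|\le C\beta$ and that $z\mapsto\operatorname{dist}(j(T_zf),\mathcal D)$ is $C\beta$-Lipschitz.

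So in each cube, at one of $C(\beta/\delta)^{2n}$ fixed net points, the jet lies in the set
$$\{|j|\le C\beta,\ \operatorname{dist}(j,\mathcal D)<2\delta\}.$$
By (A2), this set has volume at most $C\beta^C\delta^{2n+2}$. Since $f-G$ is determined by $G(0)$, Lemma 5.1 bounds the probability for the given subset by $(C\beta^C\delta^2)^k$. ∎

**Steps along the leaf.** Suppose that $|G(0)|\le\log(1/\delta)$. Let $z$ be a zero of $f$ in a cube of $\mathcal Z$ that is not $\delta$-bad. Then $h=T_zf$ belongs to a compact family of holomorphic functions on $B(0,2)$, depending only on $\delta$, whose members satisfy $h(0)=0$ and $j(h)\notin\mathcal D$.

On a fixed disc of complex times, the solution $u(t)$ of $\dot u=X_h(u)$, $u(0)=0$, stays in $B(0,1/2)$. Its first component is not constant. By compactness and Hurwitz's theorem, this component takes every value of modulus at most some $\eta(\delta)>0$.

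We call $z\mapsto z+u(t)$ a *step*. A step stays on the leaf, has length at most $1/2$, and can change $z_1$ by any prescribed amount of modulus at most $\eta(\delta)$.

By Gronwall's inequality there is $\Theta=\Theta(\delta)\ge2$ with the following property. If $\tilde f$ is entire, $\tilde f(\tilde z)=0$, and
$$e:=|\tilde z-z|+\sup_{B(z,2)}[\tilde f-f]\le1/\Theta,\tag{5.5}$$
then $L(\tilde f,\tilde z)$ contains a point within $\Theta e$ of the end of the step.

### 5.3. An ascending path

We first show that the leaf moves far from the real subspace.

**Lemma 5.3.** *If (5.3) holds and $\nabla H(0)\neq0$, then $L(H,0)$ contains points with $|z|$ arbitrarily large and $\max_j|\operatorname{Im}z_j|\ge4\log|z|$.*

*Proof.* Otherwise $|\operatorname{Im}z|\le C\log(2+|z|)$ on the leaf. Let $z(t)$ be the complex-time trajectory from $0$, on its maximal disc centered at $t=0$. It is unbounded: a bounded solution would extend to all of $\mathbb C$ and be constant.

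Define $r_k$ by $\max_{|t|\le r_k}|z(t)|=2^k$, and put $d_k=r_{k+1}-r_k$. On $|t|\le r_{k+1}$, the bound (5.3) and Cauchy's estimates give $|\dot z|\le e^{Ck^2}$. Hence $d_k\ge e^{-Ck^2}$.

On the same disc, $|\operatorname{Im}z|\le Ck$. The gradient estimate for harmonic functions gives $|\dot z(t)|\le Ck/(r_{k+1}-|t|)$. Integrating along a radius from $r_{k-1}$ to $r_k$ yields
$$2^{k-1}\le Ck\log(1+d_{k-1}/d_k).$$
So $d_k\le C\exp(-c2^k/k)$ for large $k$, a contradiction. ∎

Fix $\delta_0$ with $3^{2n}\mathsf p(\delta_0)\le e^{-1}$, and let $\Omega_0=\{|G(0)|\le\log(1/\delta_0)\}$.

**Lemma 5.4.** *For almost every sample in $\Omega_0$, the following holds. Suppose that $L(f,0)$ contains points with $|z|$ arbitrarily large and $\operatorname{Im}z_1\ge4\log|z|$. Then there exist $\delta_1\in(0,\delta_0]$, an integer $N_0$, and points $\zeta_0,\zeta_1,\dots$ of $L(f,0)$ such that:*

1. *each $\zeta_k$ lies in a cube of $\mathcal Z$ that is not $\delta_1$-bad;*
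2. *each $\zeta_k\mapsto\zeta_{k+1}$ is a step, with parameter $\delta_0$ or $\delta_1$;*
3. *the heights $t_k$ of the $\zeta_k$ are nondecreasing, and*
$$k-l\le N_0(t_k-t_l+1)\qquad(l\le k).\tag{5.6}$$

*Proof.* Fix $a\in\mathbb L$ with $|a|$ large and $\operatorname{Im}a_1\ge3\log|a|$. Put
$$\ell=\lceil|a|\rceil,\qquad N_1=\lceil\sqrt2/\eta(\delta_0)\rceil,\qquad\Lambda=(N_1+1)(\ell+1),$$
and choose $\delta_1\le\delta_0$ with $\mathsf p(\delta_1)\le e^{-\ell}$. Two lattice points are *neighbors* if their real coordinates differ by at most one.

**Coarse graining.** Write $b\in\mathbb L$ as $(b_1,b')$. Its *site* $(r,t,\nu)\in\mathbb Z\times\mathbb Z\times\mathbb Z^{2n-2}$ is defined by $b_1-a_1=r+it$ and $\nu=\lfloor(b'-a')/\Lambda\rfloor$, taken in real coordinates. The *box* of a site consists of all $b$ whose site is equal to it or a neighbor of it. Call a site *closed* if its box contains either a $\delta_1$-bad point or a self-avoiding path of $\ell$ neighboring $\delta_0$-bad points.

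Among any $k$ sites, at least $k/3^{2n}$ have disjoint boxes. If all of these are closed, at least half are closed for the same one of the two reasons. A box contains at most $C\Lambda^{2n}$ points and at most $C\Lambda^{2n}3^{2n\ell}$ paths of $\ell$ points. Lemma 5.2 therefore gives
$$\mathbb P(\Omega_0\cap\{k\text{ given sites are closed}\})\le\epsilon_a^k,\qquad\epsilon_a\le Ce^{-c|a|}.$$

**A Lipschitz surface without closed sites.** We follow the duality argument of [15]. Write sites as $(r,\chi)$ with $\chi=(t,\nu)$. Allow a transition from $(r,\chi)$ to $(r+1,\chi)$ if $(r,\chi)$ is closed. Always allow a transition to $(r-1,\chi')$ if $\chi'$ equals or neighbors $\chi$. Let $\psi(\chi)$ be the supremum of the $r$ for which $(r,\chi)$ can be reached from the level $r=0$.

If $\psi(0)\ge1$, there is a self-avoiding allowed path from level $0$ to $(1,0)$. If it has length $s$, it contains more than $s/2$ closed sites. So on $\Omega_0$ this event has probability at most
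$$\sum_{s\ge1}3^{2ns}\epsilon_a^{s/2},$$
which is summable over all large $a$. By the Borel–Cantelli lemma, almost surely on $\Omega_0$ we have $\psi(0)=0$ for all but finitely many $a$.

When $\psi(0)=0$, the function $\psi$ is finite and changes by at most one between neighbors. Moreover, no site $(\psi(\chi),\chi)$ is closed.

**Steering the leaf.** By hypothesis, the leaf has a point $\zeta_0$ in a cube $\square_a$ of this kind, with $|a|$ as large as we wish. Its site is $(0,0,0)$.

Suppose that after $t$ *moves* the current point has site $(r,t,\nu)$, with $|r-\psi(t,\nu)|\le1$ and with all coordinates of $\nu$ at most $t$ in absolute value. The next move changes $z_1$ along a straight segment by $\psi(t,\nu)-r+i$. We use steps that advance $z_1$ by $\eta(\delta_0)$ from cubes that are not $\delta_0$-bad, and by $\eta(\delta_1)$ from the others. The last step is shortened if necessary.

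Every point $b$ in the box of $(\psi(t,\nu),t,\nu)$ satisfies $|b|\le C|a|(t+1)$ and $\operatorname{Im}b_1\ge3\log|a|+t-1$. For large $|a|$, the box therefore lies in $\mathcal Z$. It contains no $\delta_1$-bad point, so steps are available as long as we remain in it.

At most $N_1$ steps of the move start in cubes that are not $\delta_0$-bad. The other steps form at most $N_1+1$ runs. Since the site is not closed, each run changes each coordinate of the cube index by at most $\ell$ while in the box. The total change is thus at most $\Lambda$, and by induction on the steps the move never leaves the box.

The move ends at a site $(\psi(t,\nu),t+1,\nu')$, where $\nu'$ equals or neighbors $\nu$. The Lipschitz property of $\psi$ restores the induction hypothesis. Each move raises the height by one and uses a bounded number of steps, which gives (5.6). ∎

### 5.4. Proof of Proposition 3.5

Almost surely $\nabla H(0)\ne0$. The symplectic signed permutation matrices act transitively on the $2n$ signed coordinates, and they preserve both Assumption 2.1 and $\mathcal G$. Also $\mathbb P(\Omega_0)\to1$ as $\delta_0\to0$. By Lemmas 5.3 and 5.4, it suffices to prove that $H\in\mathcal G$ for almost every sample in $\Omega_0$ that has a path $(\zeta_k)$ as in Lemma 5.4.

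For a deterministic real entire function $F$, put
$$\pi_t(F)=\mathbb P\big(H_0+e^{-z\cdot z/2}(F+G^{>t})\in\mathcal G\big).$$
By (A1), almost surely $\pi_t(G^{\le t})\to\mathbf 1_{H\in\mathcal G}$. We fix a sample with a path and show that $\limsup_t\pi_t(G^{\le t})>0$. Constants may now depend on the sample. Let $\Theta$ be the larger of $\Theta(\delta_0)$ and $\Theta(\delta_1)$, and put $\beta=N_0\log\Theta$.

**A limiting local Hamiltonian.** By (5.4), the functions $T_{\zeta_k}f$ converge along a subsequence to an entire function $h$ with $h(0)=0$. From now on, $k$ belongs to this subsequence.

By (5.6), the $6N_0$ steps that follow $\zeta_k$ gain height at least $5$. Apply (5.5) to these steps, with $\tilde f=T_{\zeta_k}^{-1}h$ and $k$ large. It follows that $L(h,0)$ reaches a height greater than $3$. Let $u^*$, $\tilde P$ and $\varepsilon$ be given by Lemma 4.3.

**The perturbation.** Let $D$ be a large integer, and let $\lambda>\max(D+4,\beta,1/\varepsilon)$. Both are fixed below, independently of $k$. Put
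$$\varphi(u)=e^{-i\lambda(u_1-u_1^*)}\tilde P(u),\qquad\varphi_k=T_{\zeta_k}^{-1}\varphi,\qquad\Delta_k=\varphi_k+\varphi_k^*,\qquad t=\lceil t_k\rceil+D.$$
With $C$ independent of $\lambda$ and $k$,
$$[\varphi_k](z)\le Ce^{\lambda(\operatorname{Im}z_1-t_k-3)},\qquad[\varphi_k^*](z)\le Ce^{\lambda(-\operatorname{Im}z_1-t_k-3)}.\tag{5.7}$$

The function $\varphi$ is a finite combination of $\bar w$-derivatives of $e^{u\cdot\bar w}$ at $w=i\lambda e_1$. By the mean value property,
$$\varphi(u)=\int\varrho(w)\,e^{u\cdot\bar w-|w|^2/2}\,dw$$
for a bounded function $\varrho$ supported in $B(i\lambda e_1,1)$. The function $\varphi_k$ has the same representation, with a density of modulus $|\varrho(w-\zeta_k)|$. This density is supported in $\{\operatorname{Im}w_1>t+1/2\}$.

So $\Delta_k$ lies in the Cameron–Martin space of $G^{>t}$, with norm at most some $A$ independent of $k$. By (A1),
$$\pi_t(G^{\le t})\ge e^{-A^2}\,\pi_t(G^{\le t}+\Delta_k)^2.\tag{5.8}$$
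This inequality holds for every deterministic function and shift. It is therefore harmless that $\Delta_k$ was chosen after the sample.

**A sufficient condition for goodness.** Let $G'$ be an independent copy of $G$, with expectation $\mathbb E'$. Put $\tilde G=G^{\le t}+\Delta_k+G'^{>t}$, and define $\tilde H$ and $\tilde f$ from $\tilde G$ as before. Then
$$\tilde f-f=\Delta_k+G'^{>t}-G^{>t}-(\tilde G-G)(0)\,e^{z\cdot z/2}.$$

Join $0$ to $\zeta_0$ by a fixed finite chain of trajectory segments, and let $B_0$ be a compact neighborhood of the chain. Define
$$\mathsf S=C_1\Theta^k\sup_{B_0}[\tilde f-f]+\sum_{l<k}\Theta^{k-l}\sup_{B(\zeta_l,2)}[\tilde f-f],\qquad\mathsf R=\sup_{B(\zeta_k,1/\varepsilon)}[\tilde f-f-\varphi_k].$$
Here $C_1$ is a Gronwall constant for the chain. Suppose that
$$\mathsf S<\min(\varepsilon,1/\Theta),\qquad\mathsf R<\tfrac\varepsilon2e^{-1/(2\varepsilon^2)}.\tag{5.9}$$

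Iterating (5.5) shows that $L(\tilde f,0)$ contains a point $\zeta_k+v$ with $|v|\le\mathsf S<\varepsilon$. For large $k$, we also have $T_{\zeta_k}\tilde f=\tilde h+\varphi$ with $|\tilde h-h|\le\varepsilon$ on $B(0,1/\varepsilon)$. By Lemma 4.3, $0$ is $\tilde H$-good. The inequalities (5.9) are strict and involve only compact sets, so in fact $\tilde H\in\mathcal G$.

**The condition is likely to hold.** By (5.6), $\Theta^{k-l}\le e^{\beta(t_k-t_l+1)}$, and each unit interval contains a bounded number of the heights $t_l$. The function $M$ is bounded along the path, and its counterpart for $G'$ has constant expectation.

Because $\tilde G-G$ is $O(e^{-\lambda t_k})$ on $B_0$ in expectation, while $\Theta^k=O(e^{\beta t_k})$, the term involving $B_0$ and the terms involving $(\tilde G-G)(0)$ tend to zero as $k\to\infty$. For the remaining terms, (5.1) and (5.7) give
$$\mathbb E'\mathsf S\le C\sum_{s=0}^\infty e^{\beta s}\Big(e^{-\lambda(s+1)}+e^{-(D+s-2)^2/8}\Big)+o(1),\qquad\mathbb E'\mathsf R\le Ce^{-(D-1/\varepsilon)_+^2/8}+o(1),$$
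with $C$ independent of $D$, $\lambda$ and $k$.

Choose $D$ large and then $\lambda$ large. By Markov's inequality, (5.9) holds with probability at least $1/2$ for all large $k$. Then (5.8) gives $\pi_t(G^{\le t})\ge e^{-A^2}/4$ for infinitely many $t$. Hence $H\in\mathcal G$. ∎

## 6. From One Energy Surface to Phase Space

This section proves Proposition 3.6. We now fix $E\in\mathbb R$ and redefine $f=e^{z\cdot z/2}(H-E)$. Put
$$\Upsilon(z)=|T_zf(0)|+|\nabla T_zf(0)|.$$

**Lemma 6.1 (Quantitative transversality).** *Almost surely there is $C$ such that, for all $z\in\mathbb C^n$,*
$$[f](z)\le C\langle z\rangle^C,\qquad\Upsilon(z)\ge C^{-1}\langle z\rangle^{-C}.\tag{6.1}$$

*Proof.* The upper bound follows from (5.3). It also shows that $\Upsilon$ is $R^{C_2}$-Lipschitz on $B(0,R)$ for all large $R$, where $C_2=C_0+1$. Next, we claim that
$$\mathbb P(\Upsilon(z)<\delta)\le\begin{cases}C\delta^{n+1},&z\in\mathbb R^n,\\ C(1+|\operatorname{Im}z|^{-C})\,\delta^{2n+2},&z\notin\mathbb R^n.\end{cases}$$

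For $|\operatorname{Im}z|\ge R_0$, this follows from Lemma 5.1. For $|\operatorname{Im}z|\le R_0$, the quantity $\Upsilon(z)$ is comparable to $|H(z)-E|+|\nabla H(z)|$. At real $z$, the vector $(\xi,\nabla\xi)(z)$ is a standard real Gaussian vector.

At nonreal $z$, consider the covariance determinant of the real and imaginary parts of this vector. By stationarity and rotation invariance, it is a real-analytic function of $\operatorname{Im}z$ that depends only on $|\operatorname{Im}z|$. It is positive, because real polynomials take arbitrary values and gradients at a nonreal point. So it is at least $c|\operatorname{Im}z|^C$, and the claim follows.

Take a net of mesh $\delta R^{-C_2}$ in the real ball of radius $R$. The probability that $\Upsilon<2\delta$ at some net point is at most $CR^C\delta$. Choose $\delta=R^{-A}$ with $A$ large and apply the Borel–Cantelli lemma. For all large integers $R$, the Lipschitz bound then gives $\Upsilon\ge R^{-A}/2$ on the part of $B(0,R)$ where $|\operatorname{Im}z|\le R^{-A-C_2}/2$.

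On the rest of $B(0,R)$, a net of mesh $\delta'R^{-C_2}$ has failure probability at most $CR^C\delta'^2$. Taking $\delta'$ to be a sufficiently negative power of $R$ completes the proof. ∎

*Proof of Proposition 3.6.* Condition (6.1) is Borel in $(H,E)$. By Fubini's theorem, it almost surely holds for almost every $E$. We deduce the conclusions from (6.1) alone. It gives $\nabla H\ne0$ on $\Sigma_E$ at once.

**Division by $f$.** Fix $z$ and put $h=T_zf$. Choose $A=C\langle z\rangle^C\geq\langle z\rangle$ so that $\Upsilon(z)\ge1/A$ and the second derivative of $h$ has norm at most $A$ on $B(0,1)$. For $0<\rho\le1/(8A^2)$, Taylor's formula in the direction of steepest variation gives two alternatives:

- $|h(0)|\ge\rho/(8A)$; or
- $|h(0)|<\rho/(8A)$ and $|h|\ge\rho/(4A)$ on the boundary of a complex disc of radius $\rho$ centered at $0$. In this case $h$ has a zero in the disc.

Take $\rho=1/(8A^2)$. If $g$ and $g/f$ are entire, the maximum principle gives
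$$|(g/f)(z)|\le C\langle z\rangle^Ce^{-|z|^2/2}\sup_{B(z,1)}|g|.\tag{6.2}$$

**Connectedness.** Suppose that $\Sigma_E$ is the disjoint union of nonempty closed sets $\Sigma^0$ and $\Sigma^1$. Around any $z\in\Sigma_E$, the implicit function theorem shows that $\Sigma_E\cap B(z,cA^{-2})$ lies in one connected graph. So the regularized distances $d_0,d_1$ to the two sets, given by (A4), satisfy $d_0+d_1\ge c\langle z\rangle^{-C}$.

Let $\vartheta$ be smooth, equal to $0$ on $[0,1/3]$ and to $1$ on $[2/3,1]$. Put $\chi=\vartheta(d_0/(d_0+d_1))$. The derivatives of $\chi$ grow at most polynomially. On the support of $\nabla\chi$, the distance to $\Sigma_E$ is at least $c\langle z\rangle^{-C}$, so the two alternatives above give $[f]\ge c\langle z\rangle^{-C}$ there.

Thus $\alpha=\bar\partial\chi/f$ is a smooth $\bar\partial$-closed form. It and its first derivatives are bounded by $C\langle z\rangle^Ce^{-|z|^2/2}$. As in the $\bar\partial$ proof of Hartogs' theorem [18, §2.3], for a unit vector $e$ we put
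$$u_e(z)=-\frac1\pi\int_{\mathbb C}\sum_j\alpha_j(z+\tau e)\,\bar e_j\,\frac{d^2\tau}{\tau}.$$
Closedness of $\alpha$ and the Cauchy–Pompeiu formula give $\bar\partial u_e=\alpha$. Also $u_e\to0$ at infinity. By Liouville's theorem, $u=u_e$ does not depend on $e$.

Since $n\ge2$, we can choose $e$ Hermitian-orthogonal to $z$. Then $|z+\tau e|^2=|z|^2+|\tau|^2$, and therefore
$$|u(z)|\le C\langle z\rangle^Ce^{-|z|^2/2}.$$
So $\Pi=\chi-fu$ is entire and has polynomial growth. It equals $0$ on $\Sigma^0$ and $1$ on $\Sigma^1$. The function $\Pi(1-\Pi)/f$ is entire, and it tends to zero by (6.2). Hence $\Pi(1-\Pi)=0$ and $\Pi$ is constant, a contradiction.

**Uniqueness.** Let $g\in\mathcal E_c$ vanish on $\Sigma_E$ together with its gradient. Then $e^{z\cdot z/2}g/f^2$ is entire. Applying (6.2) twice bounds it by
$$C\exp\big((c-2)|z|^2/2+C|z|\big).$$
If $c<2$, this tends to zero, so $g=0$. ∎

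## 7. Concluding remarks

In this work, we showed that under the Gaussian-kernel prior, an arbitrarily short arc of almost every trajectory identifies the Hamiltonian on all of phase space, within growth classes of exponent below two. For such systems, the extension that the 1-step method selects with the kernels of Theorem 3.2(a) is asymptotically the true Hamiltonian, even though the data never fill any region.

The information is carried by analytic continuation, so recovery far from the data should be expected to be severely ill-conditioned. Our statement about the 1-step method concerns global minimizers and does not address how to compute them. Open directions include (i) a modulus of stability, (ii) the borderline exponent $c=2$, (iii) replacing almost every trajectory by every nonconstant trajectory, and (iv) priors built from separable kernels.

## Appendix A. Background Results for the Theory

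**(A1) Probability** [19, 20].

- An almost surely finite measurable seminorm of a Gaussian vector has all exponential moments (Fernique).
- If $\Delta$ has Cameron–Martin norm at most $A$ for a centered Gaussian vector $\mathsf G$, then $\mathbb P(\mathsf G+\Delta\in U)\le e^{A^2/2}\,\mathbb P(\mathsf G\in U)^{1/2}$ for every Borel set $U$. This follows from the Cameron–Martin formula and the Cauchy–Schwarz inequality.
- For a filtration $(\mathcal F_t)$ and $U\in\mathcal F_\infty$, almost surely $\mathbb P(U\mid\mathcal F_t)\to\mathbf 1_U$ (Lévy).

**(A2) Analytic and algebraic sets** [21, 22].

- The common zero set of any family of holomorphic functions is analytic. Its irreducible components form a locally finite family, and a nonempty analytic set of dimension $k$ has positive and locally finite $2k$-dimensional volume.
- For a fixed real algebraic set of codimension at least $k$ in $\mathbb R^N$, its $\delta$-neighborhood has volume at most $C\rho^{N-k}\delta^k$ inside a ball of radius $\rho\ge\delta$.

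**(A3) Hartogs–Rosenthal theorem** [23]. On a compact subset of $\mathbb C$ of zero area, every continuous function is a uniform limit of rational functions with poles off that set.

**(A4) Regularized distance** [24, Ch. VI]. For every nonempty closed $\Sigma\subset\mathbb R^N$, there is a function $d$, smooth off $\Sigma$ and comparable to $\operatorname{dist}(\cdot,\Sigma)$, with $|\partial^\alpha d|\le C_\alpha\operatorname{dist}(\cdot,\Sigma)^{1-|\alpha|}$.

**(A5) Measurability** [25]. In Polish spaces, projections of Borel sets are universally measurable. An injective Borel map on a Borel set has a Borel image and a Borel inverse.
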